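\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=2em,itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\UP}{\overline{\mathrm{UP}}}
\newcommand{\NUP}{\mathrm{NUP}}
\newcommand{\Gh}{\widehat G}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimum-Time Escape from the Field of View of a Reeds--Shepp Pursuer: the Faster Evader in Half-Planes and Nonconvex Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnidirectional evader tries to leave the conic field of view of a Reeds--Shepp pursuer in minimum time. For speed ratios $\nu>1$, Ruiz solved this game for half-angles $\alpha<\pi/2$. We treat half-planes and nonconvex cones, $\pi/2\le\alpha<\pi$, for every $\nu>1$. In this range the game has a value in nonanticipative strategies at every state, and the value is continuous, which it is not in the narrower cones. We give one explicit max--min formula for the escape time, which accounts for a change of gear by the pursuer and for sliding along the boundary of the cone. The formula is the value at every state if and only if $\alpha\le\min\{3\pi/4,\max(\pi/2+1/\nu,\pi-2/\nu)\}$, and in particular for all $\nu>1$ when $\pi/2\le\alpha\le2\pi/3$. For wider cones it is still the value outside a bounded set of states behind the pursuer. On that set we give no formula.
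\end{abstract}

\section{Introduction}\label{sec:intro}
A wide-angle sensor sees to the sides of its vehicle and partly behind it. An evader that wants to disappear must then get past the vehicle and into the blind sector at its rear. We study this problem for a pursuer that moves as a Reeds--Shepp car \citep{reeds1990} and carries an unbounded forward cone of half-angle $\alpha$. The evader is omnidirectional and $\nu$ times as fast as the pursuer. It minimizes the time at which it leaves the cone, and the pursuer maximizes that time.

The game has been solved for $\alpha<\pi/2$ by the method of \citet{isaacs1965}. \citet{ruiz2026a} treats $\nu\le1$. The main result of \citet{ruiz2026b} is that for every $\nu>1$ and $0<\alpha<\pi/2$ an escape time built from explicit characteristics is the value at every state. That value jumps across a barrier, and the optimal pursuer always reverses while turning toward the evader. Half-planes and nonconvex cones are left there as separate problems. For a car that cannot reverse, obtuse cones were studied by \citet{lewin1979}. For a differential-drive pursuer with $\nu\le1$ and $\alpha<\pi/2$, \citet{ruiz2026c} verifies a synthesis in which the state slides along a boundary ray. We know of no earlier result for a Reeds--Shepp pursuer with $\alpha\ge\pi/2$.

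Widening the cone has three effects. The barrier disappears. A pursuer that sees the evader behind it gains by driving forward before it reverses. Finally, driving forward moves the evader toward the blind sector, so the boundary of the cone becomes an active constraint for the pursuer.

\paragraph{Contributions} Let $\nu>1$ and $\pi/2\le\alpha<\pi$.
\begin{enumerate}[label=(\roman*)]
\item The game has a value at every state, and the value is continuous (Theorem~\ref{thm:exist}). Together with \citet{ruiz2026b}, this shows that for a faster evader the value exists for every $0<\alpha<\pi$ and is continuous exactly when $\alpha\ge\pi/2$.
\item A single explicit formula, \eqref{eq:L}--\eqref{eq:W}, is the value at every state if and only if
\begin{equation}\label{eq:astar}
\alpha\le\alpha_*(\nu)=\min\Bigl\{\frac{3\pi}4,\ \max\Bigl(\frac\pi2+\frac1\nu,\ \pi-\frac2\nu\Bigr)\Bigr\}
\end{equation}
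(Theorem~\ref{thm:main}). The minimum of $\alpha_*$ is $2\pi/3$, at $\nu=6/\pi$. The game is thus solved for total apertures from $180^\circ$ to $240^\circ$ at every $\nu>1$, and up to $270^\circ$ when $1<\nu\le4/\pi$ or $\nu\ge8/\pi$.
\item Above the threshold, the formula is still the value whenever the evader starts ahead of or abreast of the pursuer, or far enough from it (Theorem~\ref{thm:wide}). On the remaining bounded set we do not determine the value explicitly.
\end{enumerate}
We encode the characteristics in a support function, as is classical for linear games \citep{pontryagin1967}, and the evader's strategies are forms of extremal aiming \citep{krasovskii1988}. The pursuer's relay, the committed heading and the pairing of sampled and nonanticipative strategies are taken from \citet{ruiz2026a,ruiz2026b}. The existence proof combines the delay argument of \citet{varaiya1969} with the inward corrections of \citet{soner1986}; see \citet{bettiol2006} and \citet{bagagiolo2018} for such corrections in games. Here the pursuer cannot push inward on the whole boundary, and Lemma~\ref{lem:exit} covers the rest. The main new ingredients are the max--min formula and the estimate~\eqref{eq:layer}, which preserves the pursuer's guarantee while it slides along the ray.

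Section~\ref{sec:setting} states the game and Section~\ref{sec:char} describes its characteristics. Section~\ref{sec:value} gives the main results and verifies the formula up to the threshold. Section~\ref{sec:beyond} treats wider cones, and Appendix~\ref{app:exist} proves Theorem~\ref{thm:exist}.

\section{Formulation}\label{sec:setting}
We use the model and the normalized units of \citet{ruiz2026b}. The state $\x=(x,y)$ is the evader's position in the pursuer's frame, whose $y$-axis points forward and whose $x$-axis points to the right. It satisfies
\begin{equation}\label{eq:dyn}
\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x,\qquad \|\uu\|\le\nu,\quad |\omega|\le|v|\le1 .
\end{equation}
The evader chooses $\uu$ and the pursuer chooses $\mathbf w=(v,\omega)$, both measurable in time. With range $\rho=\|\x\|$ and bearing $\varphi=\operatorname{atan2}(x,y)$, the field of view is $K=\{|\varphi|\le\alpha\}\cup\{\mathbf 0\}$. The payoff is $t_f=\inf\{t\ge0:\x(t)\notin K\}$. The two strategy values are
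\[
V_E=\inf_{\mathcal A}\sup_{\mathbf w}t_f(\mathcal A[\mathbf w],\mathbf w),\qquad
V_P=\sup_{\mathcal B}\inf_{\uu}t_f(\uu,\mathcal B[\uu]),
\]
over nonanticipative strategies $\mathcal A$ and $\mathcal B$ \citep{elliott1972}.

Throughout, $\nu>1$ and $\pi/2\le\alpha<\pi$. We put
\[
a=\alpha-\frac\pi2,\qquad \beta=\pi-\alpha=\frac\pi2-a,\qquad k=\tan a,\qquad D(\x)=y+k|x|,
\]
so that $K=\{D\ge0\}$ and $\beta$ is the half-angle of the blind sector. The game is symmetric under $x\mapsto-x$, and we describe strategies for $x\ge0$. By~\eqref{eq:dyn},
\begin{equation}\label{eq:polar}
|\dot\rho|\le\nu+1,\qquad |\dot\varphi-\omega|\le(\nu+1)/\rho .
\end{equation}
Plays of bounded duration from a bounded set therefore stay in a ball, on which $M$ denotes a bound for $\|\dot\x\|$.

\paragraph{Usable part} Let $\n(\theta)=(\sin\theta,\cos\theta)$, $\m(\theta)=\n'(\theta)$ and
\[
\psi(\theta)=\m(\theta)\cdot\x=\rho\sin(\varphi-\theta).
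\]
In the coordinates $d=\n(a)\cdot\x$ and $\ell=\m(a)\cdot\x$, the right ray is $\{d=0,\ \ell\ge0\}$. The half-plane $\{d\ge0\}$ lies in $K$ and coincides with it where $x\ge0$. The control $\mathbf w=(-1,-1)$ gives
\begin{equation}\label{eq:inward}
\dot d\ge\ell-\rho_B,\qquad \rho_B=\nu-\cos a .
\end{equation}
We write $\UP=\partial K\cap\{\rho\le\rho_B\}$ for the closed usable part and $\NUP$ for the rest of $\partial K$. By~\eqref{eq:inward}, the state cannot leave through the right half of the $\NUP$ while $(-1,-1)$ is played.

\paragraph{Sampled strategies} A \emph{sampled strategy with step $h$} fixes the player's control on $[jh,(j+1)h)$ from the play on $[0,jh]$. A player \emph{guarantees} $T$ if some sampled strategy gives, against every opposing control, $t_f\le T$ for the evader or $t_f\ge T$ for the pursuer. A sampled strategy is nonanticipative. By induction on $j$, it also determines a play against any nonanticipative strategy of the opponent. Hence a guarantee of the evader bounds both $V_E$ and $V_P$ from above, and a guarantee of the pursuer bounds both from below. Constants denoted by $C$ or hidden in $O(\cdot)$ do not depend on $h$ or on the controls.

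\section{Characteristics for wide cones}\label{sec:char}
\subsection{A support function}
Let $c(\theta)=|\cos\theta|$ for $\theta\ge0$ and $c(\theta)=1$ for $\theta\le0$. For an angle $\theta\ge0$ and a time to go $T\ge0$, define
\begin{equation}\label{eq:HG}
H(\theta,T)=\int_{\theta-T}^{\theta}\bigl(\nu-c(z)\bigr)\,dz,\qquad
G(\theta,T;\x)=|x|\sin\theta+y\cos\theta-H(\theta,T).
\end{equation}
Then $H\ge0$, and the derivatives $H_\theta=c(\theta-T)-c(\theta)$ and $H_T=\nu-c(\theta-T)$ are Lipschitz. Let $\theta$ and $T$ both decrease at unit rate along a play. With $x$ in place of $|x|$ in $G$, \eqref{eq:dyn} gives
\begin{equation}\label{eq:transport}
\frac{dG}{dt}=\bigl(\nu+\n(\theta)\cdot\uu\bigr)-\bigl(|\cos\theta|+v\cos\theta\bigr)-(1+\omega)\,\psi(\theta).
\end{equation}
The pursuer makes this nonnegative by playing $(-1,-1)$ if $\theta\le\pi/2$ and $(1,-1)$ if $\theta\ge\pi/2$. Where $\psi\ge0$, the evader makes it nonpositive by playing $-\nu\n(\theta)$. For $\theta=a+T\le\pi/2$, the function $-G$ is the scalar function of the primaries in \citet{ruiz2026b}, and~\eqref{eq:transport} is the identity behind the committed heading of that paper.

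For $0\le\theta\le\min(\alpha,a+T)$, let $P(\theta,T)=H\n+H_\theta\m$ be the envelope of the lines $\n(\theta)\cdot\x=H$. Then $P_\theta=r\,\m$, where, for $\theta\ne\pi/2$,
\begin{equation}\label{eq:r}
r(\theta,T)=H+H_{\theta\theta}=\nu T-(T-\theta)^+-2\cdot\mathbf 1_{\{\theta>\pi/2\}} .
\end{equation}
Differentiation shows that $t\mapsto P(\theta-t,T-t)$ solves~\eqref{eq:dyn} when both players use the controls just named. These characteristics end at the apex if $\theta\ge T$. If $\theta<T$ they are tributaries of the front axis. Since $G_{\theta\theta}+G=-r$, at a point $P(\theta_0,T)$ with nonnegative abscissa we have
\begin{equation}\label{eq:green}
G\bigl(\theta,T;P(\theta_0,T)\bigr)=-\int_{\theta_0}^{\theta}\sin(\theta-\chi)\,r(\chi,T)\,d\chi .
\end{equation}
This is nonpositive if $r\ge0$ between $\theta_0$ and $\theta$.

\subsection{The switch curve and the sliding arc}
The pursuer changes gear at $\theta=\pi/2$. With time to go $s\ge\beta$, this happens at the point $\Sigma(s)=P(\pi/2,s)=(\xi(s),-b(s))$, where
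\[
\xi(s)=H(\pi/2,s),\qquad b(s)=\sin\min(s,\pi/2),\qquad \xi'=\nu-b .
\]
Let $R(s)=\nu s-(s-\pi/2)^+$, an increasing function. The height of the switch curve above the ray is $\Delta(s)=D(\Sigma(s))=k\xi(s)-b(s)$, that is,
\begin{equation}\label{eq:Delta}
\Delta(s)=\begin{cases}\bigl[(\nu s-1)\sin a-\sin(s-a)\bigr]/\cos a,& s\le\pi/2,\\ k\,(R(s)-1)-1,& s\ge\pi/2.\end{cases}
\end{equation}
Let $T_0=\inf\{s\ge\beta:\Delta(s)>0\}$, which is infinite only for the half-plane. Put $p(s)=0$ for $s\le T_0$ and
\begin{equation}\label{eq:p}
p(s)=\int_{T_0}^{s}e^{-k(s-z)}\Delta(z)^+\,dz\quad(s\ge T_0),\qquad X=\xi-p .
\end{equation}
Then $p\ge0$ and
\begin{equation}\label{eq:X}
X'\le\nu-kX\quad\text{on }[\beta,\infty),\qquad\text{with equality where }\Delta\ge0 .
\end{equation}
The equation $X'=\nu-kX$ describes, in retro-time, the abscissa of a state that slides along the right ray with $\uu=(-\nu,0)$ and $\omega=-1$.

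For $\theta\ge\pi/2$ let $\Gh(\theta,T;\x)=G(\theta,T;\x)+p(T+\pi/2-\theta)$. For $x\ge0$, $\theta=\pi/2+q$ and $T=s+q$ we have
\begin{equation}\label{eq:Xi}
G=\Xi-\xi(s),\qquad \Gh=\Xi-X(s),\qquad \Xi(q;\x)=1+(x-1)\cos q-y\sin q-\nu q .
\end{equation}
The angles used in the formula for the escape time will range over $[0,\Theta(T)]$, where
\[
\Theta(T)=\min\bigl\{\alpha,\ \min(a+T,\pi/2)+(T-T_0)^+\bigr\}.
\]
The function $\Theta$ is nondecreasing, and $\Theta(T)\le a+T$ because $T_0\ge\beta$.

\subsection{The threshold}
Condition~\eqref{eq:astar} says that $a\le\pi/4$ and that at least one of $\nu\beta\ge2$ and $\nu a\le1$ holds.

\begin{lemma}[Switch curve]\label{lem:switch}
If $\pi/2<\alpha\le\alpha_*(\nu)$, then $k\le1$, $R(T_0)\ge2$, and $\Delta\ge0$ on $[T_0,\infty)$.
\end{lemma}
\begin{proof}
We have $a\le\pi/4\le\beta$, so $k\le1$. If $\nu\beta\ge2$, then $R(T_0)\ge R(\beta)\ge2$. If $\nu a\le1$, it suffices to show that $\Delta(s)\le0$ whenever $s\ge\beta$ and $R(s)\le2$. We use~\eqref{eq:Delta}. For $s\ge\pi/2$, $\Delta\le k-1$. For $2a\le s\le\pi/2$, $(\nu s-1)\sin a\le\sin a\le\sin(s-a)$. For $a\le s\le2a$, the concavity of the sine gives $(\nu s-1)\sin a\le\frac{s-a}{a}\sin a\le\sin(s-a)$.

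For the last claim, note that $\Delta(T_0)\ge0$. If $T_0\le s\le2a$, then $\nu s\ge2$, so $\Delta(s)\ge0$. At a zero of $\Delta$ in $[2a,\pi/2]$,
\[
\nu\sin a=\frac{\sin a+\sin(s-a)}{s}\ge\frac{\sin(s-a)}{s-a}>\cos(s-a),
\]
so $\Delta'>0$ there, and $\Delta$ cannot become negative in this interval. Beyond $\pi/2$ it increases.
\end{proof}

\begin{lemma}[Dependence on the angle]\label{lem:shape}
Let $T>0$, and assume $\alpha\le\alpha_*(\nu)$ or $T\le\beta$. Let $\x\in K$ with $x\ge0$, and suppose that $g=G(\cdot,T;\x)$ is positive somewhere on $[0,\Theta(T)]$.
\begin{enumerate}[label=(\alph*)]
\item The part of $[0,\Theta(T)]$ where $g>0$ is an interval, and $g''\le-g$ a.e. In particular $g$ has a unique maximizer $\theta^*$.
\item We have $\theta^*\le\varphi$, and either $g'(\theta^*)=0$ or $\theta^*=\Theta(T)<\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $r\ge0$ and $H_\theta\ge0$ on $[0,\Theta(T)]$. For $\theta\le\pi/2$ this follows from~\eqref{eq:r} and the monotonicity of $c$ on $(-\infty,\pi/2]$. Larger angles occur only if $T>T_0$. Then $r\ge R(T)-2\ge0$ by Lemma~\ref{lem:switch}, and $c(\theta)\le\sin a\le\cos a\le c(\theta-T)$.

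(a) Thus $g''+g\le0$. On an interval shorter than $\pi$, such a function lies above the solution of $f''+f=0$ with the same end values. That solution is positive if the end values are.

(b) We have $g'=\psi-H_\theta$ and $g'(0)=x\ge0$. Hence $g'(\theta^*)\ge0$, with equality unless $\theta^*=\Theta(T)$. So $\psi(\theta^*)\ge H_\theta\ge0$. Since $\rho\ge g(\theta^*)>0$, this means $\theta^*\le\varphi$. If $\theta^*=\alpha$, then $g'(\theta^*)\le\psi(\alpha)\le0$.
\end{proof}

\subsection{Exit near the usable part}
We note first that
\begin{equation}\label{eq:UP}
G(\theta,T;\x)\le0\qquad\text{for }\x\in\UP,\quad 0\le\theta\le\min(a+T,\pi/2).
\end{equation}
Indeed, $G=\rho\sin(\theta-a)-H$ there, and for $\theta>a$ we have $H\ge\int_a^\theta(\nu-\cos z)\,dz\ge\rho_B(\theta-a)$. The next lemma is the reason why wide cones have no barrier. For $\alpha<\pi/2$ its conclusion fails at the ends of the usable part, where the value is positive \citep{ruiz2026b}.

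\begin{lemma}[Quick exit]\label{lem:exit}
Let $\varepsilon>0$. For every sufficiently small $\tau>0$ there is $\eta>0$ with the following property. From each $\x\in K$ with $G(a+\tau,\tau;\x)\le\eta$, some open-loop evader control gives $t_f<\varepsilon$ against every pursuer control. This applies in particular to all states within distance $\eta$ of $\UP$.
\end{lemma}
\begin{proof}
From the apex, $\uu=(0,-\nu)$ gives $x=O(t^2)$ and $y\le-(\nu-1)t+O(t^2)$. So $D\le-(\nu-1)t/2$ at some fixed time $t\in(0,\varepsilon)$. Two solutions with the same controls stay at a constant distance from each other. Hence the same control works from a disc $\rho\le\rho_1$, where $\rho_1>0$ does not depend on $\tau$.

Now let $\rho\ge\rho_1$ and $x\ge0$. For $0<\tau\le\beta$,
\begin{equation}\label{eq:lambda}
\frac{G(a+\tau,\tau;\x)}{\sin\tau}=d\cot\tau+\ell-\lambda(\tau),\qquad
\lambda(\tau)=\frac{\nu\tau}{\sin\tau}+\sin a\tan\frac\tau2-\cos a,
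\end{equation}
and $\lambda$ is strictly increasing. Take $2\tau<\min(\varepsilon,\beta)$ and $\eta<(\lambda(2\tau)-\lambda(\tau))\sin\tau$. The hypothesis gives $d\cot\tau+\ell<\lambda(2\tau)$. As $d\ge0$, it follows that $G(a+2\tau,2\tau;\x)<0$.

Since $x\ge0$ means $\ell\ge-kd$, the same inequality shows that $d=O(\tau)$ and that $\ell$ is bounded. For small $\tau$ we therefore have $\ell\ge\rho_1/2$, and both $x$ and $\psi(a+2\tau-t)$ stay positive for $0\le t\le2\tau$. By~\eqref{eq:transport}, the control $\uu(t)=-\nu\n(a+2\tau-t)$ keeps $G$ negative. At time $2\tau$ this says that $d<0$, so the state is outside $K$. The last claim follows from~\eqref{eq:UP}, because $G$ is $1$-Lipschitz in $\x$.
\end{proof}

\section{Solution and value of the game}\label{sec:value}
\subsection{The escape time and the main results}
Define
\begin{align}
L(\x,T)&=\max_{0\le\theta\le\Theta(T)}\ \min\Bigl\{G(\theta,T;\x),\ \min_{\pi/2\le\chi\le\theta}\Gh(\chi,T;\x)\Bigr\},\label{eq:L}\\
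W(\x)&=\inf\{T>0:\ L(\x,T)\le0\},\label{eq:W}
\end{align}
where the innermost minimum is $+\infty$ for $\theta<\pi/2$. Since $L\le\rho-(\nu-1)T$, the time $W$ is finite. For $T\le T_0$, and hence always in the half-plane, $L$ is simply the maximum of $G$.

Each angle in~\eqref{eq:L} stands for a plan of the pursuer. For $\theta\le\pi/2$ the pursuer reverses at once. For $\theta=\pi/2+q$ it first drives forward for a time $q$. The innermost minimum checks that the evader cannot gain by reaching the sliding arc in the meantime.

\begin{theorem}[Existence and continuity of the value]\label{thm:exist}
Let $\nu>1$ and $\pi/2\le\alpha<\pi$. Then $V_E=V_P$ at every state of $K$. The common value $V$ is continuous on $K$ and satisfies $V\le\rho/(\nu-1)$. Given $\varepsilon>0$ and a bounded set of states, for every sufficiently small $h$ each player guarantees $V$ to within $\varepsilon$ with step $h$ from every state of the set.
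\end{theorem}

\begin{theorem}[Explicit value and its exact range]\label{thm:main}
Let $\nu>1$ and $\pi/2\le\alpha<\pi$. Then $V=W$ at every state of $K$ if and only if $\alpha\le\alpha_*(\nu)$.
\end{theorem}

\begin{theorem}[Explicit value outside a bounded set]\label{thm:wide}
Let $\nu>1$ and $\pi/2\le\alpha<\pi$. There is $\rho_0=\rho_0(\nu,\alpha)$ such that $V=W$ at every state of $K$ with $y\ge0$ or $\rho\ge\rho_0$.
\end{theorem}

Theorem~\ref{thm:exist} is proved in Appendix~\ref{app:exist} from~\eqref{eq:inward} and Lemma~\ref{lem:exit}. Its last statement lets us concatenate guarantees: a bound on $t+V(\x(t))$ that a player enforces at a bounded sampling instant, for arbitrarily small steps, is a bound on $V(\x(0))$.

\subsection{Proof of Theorem~\ref{thm:main} for $\alpha\le\alpha_*(\nu)$}
\paragraph{The pursuer} The \emph{sampled relay} plays $\mathbf w=(-1,-\varsigma)$ on $[jh,(j+1)h)$, where $\varsigma=\sgn x(jh)$ and $\sgn0=1$. The following lemma holds for every $\alpha\in[\pi/2,\pi)$.

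\begin{lemma}[Reverse phase]\label{lem:relay}
Let $\x\in K$ and $G(\theta,T;\x)\ge\eta>0$ for some $0\le\theta\le\min(a+T,\pi/2)$. Then the sampled relay guarantees $T$ for all $h$ below a bound that depends only on $\nu$, $\alpha$, $\eta$ and upper bounds for $\rho$ and $T$.
\end{lemma}
\begin{proof}
Follow $G((\theta-t)^+,T-t;\x(t))$. On each step, $\varsigma x$ equals $|x|$ at the start and is at most $|x|$ afterwards. So~\eqref{eq:transport} and its mirror image give $G\ge\eta$ for $t\le\min(\theta,T)$. For $t\ge\theta$ we have $G=y-(\nu-1)(T-t)$ and $\dot y=u_y+1+\varsigma x\ge1-\nu-Mh$. Hence $G>0$ on $[0,T]$ if $MhT<\eta$, and by~\eqref{eq:UP} the state avoids $\UP$. On the $\NUP$, $|x|>\rho_B\cos a>Mh$ for small $h$. There $\varsigma=\sgn x$, and~\eqref{eq:inward} prevents an exit.
\end{proof}

\begin{proposition}[Pursuer's guarantee]\label{prop:P}
Assume that $k\le\nu$ and that $\Delta\ge0$ on $[T_0,\infty)$. If $\x_0\in K$ and $L(\x_0,T)>0$, then the pursuer guarantees $T$.
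\end{proposition}
\begin{proof}
Let $\eta=L(\x_0,T)$ and $x_0\ge0$. If the maximum in~\eqref{eq:L} is attained at an angle $\theta\le\pi/2$, use Lemma~\ref{lem:relay}. Otherwise it is attained at $\pi/2+\bar q$ with $0<\bar q\le\min(a,T-T_0)$, and~\eqref{eq:Xi} gives
\begin{equation}\label{eq:start}
\Xi(\bar q;\x_0)\ge\xi(T-\bar q)+\eta,\qquad \Xi(q;\x_0)\ge X(T-q)+\eta\quad(0\le q\le\bar q).
\end{equation}

\emph{Forward phase.} Let $\delta=\eta/(2+2T)$ and $(1+k)Mh<\delta/2$. The pursuer plays $\omega=-1$. It takes $v=1$ if $D>\delta/2$ at the last sampling instant, and $v=-1$ otherwise. Thus $v=1$ whenever $D>\delta$, and $v=-1$ whenever $D=0$. Let $\sigma(t)$ be the time spent in $\{D>\delta\}$ up to $t$. Let $t_1$ be the first time at which $\sigma(t)=\bar q$ or $t=T-T_0$. We work at times $t\le t_1$ up to which the state has stayed in $K\cap\{x\ge0\}$.

Put $\tilde\x=(x,\max(y,\delta-kx))$. Fix $q_0\in[0,\bar q]$, and let $q(t)=q_0-\sigma(t)$ and $s(t)=T-t-q(t)$ for as long as $q(t)\ge0$. We follow the Lipschitz function $\Xi=\Xi(q(t);\tilde\x(t))$.

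Where $D>\delta$ we have $\tilde\x=\x$, $\dot q=-1$ and $\dot s=0$. So $\dot\Xi\ge0$ by~\eqref{eq:transport}.

At almost every time with $D\le\delta$ we have $\dot q=0$, $\dot s=-1$ and $\dot x=u_x-y\ge kx-\nu-\delta$. At these times
\[
\Xi=(\cos q+k\sin q)\,x-\delta\sin q+1-\cos q-\nu q .
\]
Substitution gives
\begin{equation}\label{eq:layer}
\dot\Xi-(k\Xi-\nu)\ge(\nu-k)(1-\cos q)+k\nu\,(q-\sin q)-\delta\cos q\ge-\delta .
\end{equation}

For $s\ge T_0$ we have $X'=\nu-kX$ and $\xi'=\nu-b\ge\nu-k\xi$. Let $z$ be either $\Xi-X(s)$ or $\Xi-\xi(s)$. Then $\dot z\ge0$ where $D>\delta$, and $\dot z\ge kz-\delta$ elsewhere. Consequently,
\begin{equation}\label{eq:keep}
z(0)\ge\eta-\delta\quad\text{implies}\quad z(t)\ge\eta/2\quad\text{as long as }q(t)\ge0\text{ and }s(t)\ge T_0 .
\end{equation}

\emph{No exit up to $t_1$.} Given $t\le t_1$, choose $q_0=\sigma(t)$. Then $q(t)=0$, and $s\ge s(t)=T-t\ge T_0$ on $[0,t]$. Since $\|\tilde\x-\x\|\le\delta$, \eqref{eq:start} and~\eqref{eq:keep} give
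\[
x(t)\ge X(T-t)+\eta/2 .
\]
On $[T_0,\infty)$, $X$ lies between $\xi(T_0)\ge\xi(\beta)\ge\beta\rho_B$ and $\nu/k=\nu\tan\beta$. Both numbers exceed $\rho_B\sin\beta=\rho_B\cos a$. So the state stays away from the axis and can meet $\partial K$ only on the right half of the $\NUP$. There $(-1,-1)$ is played, and no exit occurs.

\emph{Change of gear.} If $\sigma(t_1)=\bar q$, apply~\eqref{eq:keep} to $\Xi-\xi(s)$ with $q_0=\bar q$. Otherwise $T-t_1=T_0$, and $X(T_0)=\xi(T_0)$. In both cases $x(t_1)\ge\xi(T-t_1)+\eta/2$. For small $h$ there is thus a sampling instant $t\le t_1$ with $G(\pi/2,T-t;\x(t))\ge\eta/4$. At the first such instant the pursuer starts the relay. Lemma~\ref{lem:relay} applies because $T-t\ge T_0\ge\beta$.
\end{proof}

\paragraph{The evader} At each sampling instant the evader aims along an angle that is active in~\eqref{eq:L}.

\begin{proposition}[Evader's guarantee]\label{prop:E}
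Let $\bar T>0$, and assume $\alpha\le\alpha_*(\nu)$ or $\bar T\le\beta$. If $\x_0\in K$ and $L(\x_0,\bar T)\le0$, then the evader guarantees $\bar T+\varepsilon$ for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Take $\tau<\min(\bar T,\beta)$ as in Lemma~\ref{lem:exit}, and call the tolerance of that lemma $\eta_0$. Let $\eta=e^{-k\bar T}\eta_0/2$, and let $h$ divide $\bar T-\tau$. Constants may depend on $\eta$.

Consider a step that starts at $\x\in K$, $x\ge0$, with time to go $T\ge\tau+h$, and ends at $\x_1$. Write $g,\hat g,L_0$ for $G,\Gh,L$ at $(\x,T)$, and $g_1,\hat g_1,L_1$ for the same quantities at $(\x_1,T-h)$. Since $\Theta$ is nondecreasing, $L_1\le L_0+Ch$ for all controls. This bound suffices if $L_0<\eta$, and on the at most one step with $T-h<\beta\le T$. On all other steps we show that the evader can enforce
\begin{equation}\label{eq:step}
L_1\le(1+kh)L_0+Ch^2 .
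\end{equation}

\emph{Choice of heading.} Let $\theta^*$ be given by Lemma~\ref{lem:shape}. There is an angle $\chi$ of one of the following types. To each type we attach a path $\chi(t)$, $0\le t\le h$.
\begin{enumerate}[label=(\arabic*)]
\item $\chi=\theta^*$, $g(\chi)\le L_0$ and $g'(\chi)=0$. Put $\chi(t)=\chi$.
\item $\chi=\theta^*=a+T<\pi/2$ and $g(\chi)\le L_0$. Put $\chi(t)=\chi-t$.
\item $\pi/2\le\chi\le\theta^*$ and $\hat g(\chi)\le L_0$. Put $\chi(t)=\max(\pi/2,\chi-t)$.
\end{enumerate}
To see this, take $\theta=\theta^*$ in~\eqref{eq:L}. Either (3) holds or $g(\theta^*)\le L_0$. In the latter case, if (1) and (2) fail, then $\pi/2\le\theta^*=\Theta(T)<\alpha$. The argument of $p$ in $\hat g(\theta^*)$ is then $\min(T,T_0)$, so $\hat g(\theta^*)=g(\theta^*)$ and (3) holds. The evader holds $\uu=-\nu\n(\chi)$ during the step. Since $\chi\le\theta^*\le\varphi$, we have $\psi(\chi)\ge0$ at its start.

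\emph{The chosen angle.} We follow $G$ along $\chi(t)$ in cases (1) and (2), and $\Gh$ in case (3), at first with $x$ in place of $|x|$. While $\chi(t)$ decreases, the argument of $p$ is constant and~\eqref{eq:transport} bounds the derivative above by $Ch$. In case (1), freezing the angle adds the term $\psi-H_\theta=g'(\chi)+O(h)=O(h)$.

It remains to consider the times in case (3) at which $\chi(t)=\pi/2$. There $\Gh=x-X(T-t)$ and $\chi=\pi/2+O(h)$. From $\psi(\chi)\ge0$ and $\x\in K$ we get $-Ch\le-y\le kx+Ch$. Hence $\dot x\le-\nu+kx+Ch$, and~\eqref{eq:X} gives $d\Gh/dt\le k\Gh+Ch$.

The state can cross the axis during the step only if $x\le Mh$. As $\rho\ge\eta$ and $\varphi\le\alpha<\pi$, this forces $\chi\le\varphi=O(h)$. Restoring $|x|$ therefore costs only $O(h^2)$. With $\chi_1=\chi(h)$, we have shown that the right side of~\eqref{eq:step} bounds $g_1(\chi_1)$ in cases (1) and (2), and bounds $\hat g_1(\chi_1)\ge g_1(\chi_1)$ in case (3).

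\emph{The other angles.} Let $0\le\theta\le\chi_1$, or in case (1) let $0\le\theta\le\Theta(T)$. If $g(\theta)<\eta/2$, then $g_1(\theta)<\eta\le L_0$ for small $h$. Otherwise Lemma~\ref{lem:shape}(a) gives $g''\le-\eta/2$ between $\theta$ and $\theta^*$. As $\chi_1$ lies between them, $g(\theta)\le g(\chi_1)-\frac\eta4(\theta-\chi_1)^2$. Since $|g_1'-g'|\le Ch$,
\[
g_1(\theta)-g_1(\chi_1)\le Ch\,|\theta-\chi_1|-\tfrac\eta4(\theta-\chi_1)^2\le C^2h^2/\eta .
\]
In cases (1) and (2) this covers all of $[0,\Theta(T-h)]$. In case (3), every angle $\theta>\chi_1$ contributes at most $\hat g_1(\chi_1)$ to $L_1$. This proves~\eqref{eq:step}.

\emph{Conclusion.} Unless the state has already left $K$, iteration gives $L\le e^{k\bar T}(\eta+Ch)\le\eta_0$ at time to go $\tau$, for small $h$. At that moment $G(a+\tau,\tau;\x)\le L\le\eta_0$, and Lemma~\ref{lem:exit} completes the escape.
\end{proof}

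Let $\alpha\le\alpha_*(\nu)$. The hypotheses of Proposition~\ref{prop:P} hold by Lemma~\ref{lem:switch}, and trivially for $\alpha=\pi/2$. Every positive $T<W$ has $L>0$, so the pursuer guarantees it. By Proposition~\ref{prop:E} the evader guarantees every $T>W$. Hence $V_E=V_P=W$ on $K$. \qed

\begin{remark}[Sliding occurs]\label{rem:slide}
Let $\pi/2<\alpha\le\alpha_*(\nu)$ and $(1+k^2)\xi(T_0)<1+\nu k$, as for $(\nu,\alpha)=(2.6,135^\circ)$. Take $T$ slightly above $T_0$ and the point $\x=(X(T),-kX(T))$ of the ray. By~\eqref{eq:Xi}, $\Gh$ and $\Gh_\theta$ vanish at $\theta=\pi/2$, where $\Gh_{\theta\theta}=1+\nu k-(1+k^2)X(T)>0$. So $\Gh>0$ on $(\pi/2,\Theta(T)]$, and $G=\Gh>0$ at $\Theta(T)$. Lemma~\ref{lem:shape}(a) then gives $G\le0$ on $[0,\pi/2]$. Thus $L(\cdot,T)\le0$ at $\x$, while $L(\cdot,T)>0$ farther out on the ray. By continuity $V(\x)=T$, the time of the sliding arc. Since $\max G>0$ there, the term $\Gh$ cannot be dropped from~\eqref{eq:L}.
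\end{remark}

\section{Beyond the threshold}\label{sec:beyond}
Sections~\ref{sec:front} and~\ref{sec:far} prove Theorem~\ref{thm:wide}. Section~\ref{sec:sharp} completes the proof of Theorem~\ref{thm:main}.

\subsection{States ahead of the pursuer}\label{sec:front}
Let $y\ge0$. For $0\le q\le\min(T,\pi/2)$,
\[
H(\pi/2+q,T)-H(\pi/2,T)=\int_0^q\bigl[b(T-z)-\sin z\bigr]dz\ge0,
\]
because $b(T-z)\ge\sin(q-z)$. So $G(\pi/2+q,T;\x)\le G(\pi/2,T;\x)$, and $L$ is the maximum of $G$ over $0\le\theta\le\min(a+T,\pi/2)$. Lemma~\ref{lem:relay} gives $V\ge W$.

Conversely, let $L(\x,T)\le0$. If $T\le\beta$, then $V(\x)\le T$ by Proposition~\ref{prop:E}. If $T>\beta$, then $\x$ lies in the compact convex set
\[
Q_T=\bigl\{(x,y):\ |x|\sin\theta+|y|\cos\theta\le H(\theta,T)\ \text{ for }0\le\theta\le\pi/2\bigr\},
\]
which is symmetric in both axes. We show that the evader can follow these sets until the time to go is $\beta$.

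\emph{The support function of $Q_T$.} For $0\le\theta\le\pi/2$ and $z=\min(\theta,T)$, \eqref{eq:HG} gives
\[
P(\theta,T)=(\cos z-1,\,-\sin z)+r\,\n(\theta),\qquad r=\nu z+(\nu-1)(T-z)>0 .
\]
The ordinate of $P$ decreases strictly from $(\nu-1)T$ to $-b(T)$. So $P(\gamma,T)=(\zeta,0)$ for exactly one $\gamma\in(0,\pi/2)$, and $\zeta>0$. At this angle $\nu\cos\gamma=\nu\sin z/r\le1$. By~\eqref{eq:green} and symmetry, the support function $S(\theta,T)$ of $Q_T$ equals $H$ on $[0,\gamma]$ and $\zeta\sin\theta$ on $[\gamma,\pi/2]$.

We use the fact that the extremum of a $C^1$ family over a compact set is $C^1$ wherever the extremizer is unique, with the derivative of the extremal member \citep{danskin1966}. Now $\zeta(T)$ is the minimum of $H/\sin\theta$ over $0<\theta\le\pi/2$, attained only at $\gamma$. Therefore $\zeta'\sin\gamma=H_T$ and $\zeta\cos\gamma=H_\theta$ at $\gamma$, and $S$ is $C^1$. We claim that
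\begin{equation}\label{eq:S}
S_T+|S_\theta|+|\cos\theta|\le\nu .
\end{equation}
Equality holds on $[0,\gamma]$. On $[\gamma,\pi/2]$ the left side is $F(\theta)=\zeta'\sin\theta+(1+\zeta)\cos\theta$. This function is concave, with $F(\gamma)=\nu$ and $F'(\gamma)\sin\gamma=\nu\cos\gamma-1-\zeta<0$. So~\eqref{eq:S} holds there too, and in the other quadrants by symmetry.

\emph{Aiming.} Where it is positive, the distance $f(\x,T)=\max_\theta[\n(\theta)\cdot\x-S(\theta,T)]$ from $Q_T$ has a unique maximizing direction and is $C^1$. At the maximizer $\psi=S_\theta$. Under $\uu=-\nu\n(\theta)$,
\[
\frac d{dt}f(\x(t),T-t)=-\nu-v\cos\theta-\omega S_\theta+S_T\le0
\]
by~\eqref{eq:S}. Fix $\eta>0$, and let the evader hold this control on each step that starts with $f\ge\eta$. By uniform continuity, $f\le2\eta$ up to time $T-\beta$ when $h$ is small. On $Q_\beta\cap K$ we have $L(\cdot,\beta)\le0$, so $V\le\beta$ there by Proposition~\ref{prop:E}. Since $V$ is continuous and $\eta$ is arbitrary, $V(\x)\le T$. Hence $V=W$ for $y\ge0$.

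\subsection{Distant states}\label{sec:far}
It remains to treat $\alpha>\pi/2$ and states with $x>0$, $y<0$ and $\rho$ large. Let
\[
A(\theta)=\int_0^\theta(1-c(z))\,dz\in[0,2),\qquad
U(\x)=\max_{0\le\theta\le\alpha}\bigl[|x|\sin\theta+y\cos\theta-A(\theta)\bigr].
\]
On $K$ we have $\rho-2\le U\le\rho$. For $T\ge\alpha$, $H=(\nu-1)T+A(\theta)$. So $W\le U/(\nu-1)$ at all distant states of $K$, including those with $y\ge0$.

\emph{The formula.} At the states considered, $x$ and $\ell$ are at least $\rho\cos a$. For large $\rho$, \eqref{eq:lambda} gives $L>0$ for all $T\le\beta$, and $L\ge x-\xi(T)>0$ for $\beta\le T\le T_0+\alpha$. For larger $T$ we have $\Theta(T)=\alpha$. Moreover $\Gh>0$ on $[\pi/2,\alpha]$, because $\Xi\ge\rho\cos a-\nu a$ and $X$ is bounded above by~\eqref{eq:X}. For these $T$, $L>0$ exactly when $U>(\nu-1)T$. Thus $W=U/(\nu-1)$.

Any maximizer $\theta^*$ in $U$ satisfies $\rho\cos(\varphi-\theta^*)\ge\rho-2$. For large $\rho$ it lies near $\varphi$, where the maximized function is strictly concave. So it is unique, and $\theta^*\ge\pi/3$. The derivative at $\alpha$ is negative, so $\theta^*$ is a critical point:
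\[
\psi(\theta^*)=1-c(\theta^*)\ge\mu,\qquad \mu=\min(1/2,\,1-\cos\beta).
\]
Let $t_0=\pi+4/\mu$. We take the initial range so large that, during a time $t_0$, the range stays above $2(\nu+1)$ and large enough for all these statements.

\emph{The pursuer.} Let $\alpha\le T<W$, so that $G(\theta^*,T;\x)>0$. If $\theta^*>\pi/2$, the pursuer first plays $(1,-1)$ for a time $\theta^*-\pi/2$. By~\eqref{eq:polar} the bearing decreases, by less than $3\pi/4$, so the state stays in $K$. By~\eqref{eq:transport}, $G$ ends no smaller than it started. In either case Lemma~\ref{lem:relay} then gives $V\ge T$.

\emph{The evader.} Let $h$ divide $t_0$. The evader holds $-\nu\n(\theta^*)$ on each step, until a sampling instant at which $y\ge0$ or $t=t_0$. Up to an error that tends to $0$ with $h$,
\begin{equation}\label{eq:far}
\dot U=-\nu-v\cos\theta^*-\omega\psi(\theta^*)\le-(\nu-1)-\mu(1+\omega).
\end{equation}
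If it stops with $y\ge0$, then $V=W\le U/(\nu-1)$ there by Section~\ref{sec:front}. Otherwise it stops at $t_0$, and the bearing has decreased by less than $\pi/2$. By~\eqref{eq:polar},
\[
\int_0^{t_0}(1+\omega)\,dt\ge\frac{t_0-\pi}2=\frac2\mu .
\]
The last term of~\eqref{eq:far} has then lowered $U$ by at least $2$, while $V\le\rho/(\nu-1)\le(U+2)/(\nu-1)$. In both cases $t+V(\x(t))\le W(\x(0))+o(1)$ at the stopping instant. Hence $V\le W$, which proves Theorem~\ref{thm:wide}. \qed

\begin{remark}[Forward gear is needed]
If $v\le0$ while $\theta^*>\pi/2$, the bound~\eqref{eq:far} improves by $|\cos\theta^*|$. So for every $\alpha>\pi/2$, a pursuer that never drives forward falls short of the value from distant states on the rays. In particular the relay, which is optimal for $\alpha<\pi/2$, is no longer optimal.
\end{remark}

\subsection{Where the formula fails}\label{sec:sharp}
Let $\alpha>\alpha_*(\nu)$. We find a state with $V>W$.

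\paragraph{The case $\nu\beta<2$} Here the characteristics cross after the change of gear. We have $a>\pi/4$ or $\nu a>1$. Let $s_2>\beta$ solve $R(s_2)=2$. If $s_2\le\pi/2$, then $s_2=2/\nu<2a$. If $s_2>\pi/2$, then $\nu<4/\pi$, so $a>\pi/4$ and $k>1$. In both cases~\eqref{eq:Delta} gives $\Delta(s_2)>0$, so $\Sigma(s_2)$ is interior to $K$.

Take $q>0$ small, $s=s_2-q>\beta$ and $\x=P(\pi/2+q,s_2)$. All plays from $\x$ stay in the interior of the right half of $K$ for a time $2q$. Since $r(\cdot,s_2)\ge0$, \eqref{eq:green} gives $L(\x,s_2)\le0$. Thus $W(\x)\le s_2$.

Let the pursuer play $(1,-1)$ for a time $q$. By~\eqref{eq:transport}, the resulting state $\x_1$ has $G(\pi/2,s;\x_1)\ge0$. Equality holds only if the evader has followed the characteristic, in which case $\x_1=\Sigma(s)$. As $R(s)<2$, we have $r(\cdot,s)<0$ just above $\pi/2$. By~\eqref{eq:green}, $G(\pi/2+q',s;\Sigma(s))>0$ for some $0<q'<\min(q,s-\beta)$. Therefore
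\[
\max\bigl\{G(\pi/2,s;\x_1),\ G(\pi/2+q',s;\x_1)\bigr\}>0
\]
on the compact set of possible $\x_1$. This persists with $s+\varepsilon$ in place of $s$, for some $\varepsilon>0$. If the first term is positive, the pursuer starts the relay. Otherwise it plays $(1,-1)$ for a further time $q'$ and then starts the relay. By~\eqref{eq:transport} and Lemma~\ref{lem:relay}, $V(\x)\ge s_2+\varepsilon>W(\x)$.

\paragraph{The case $\nu\beta\ge2$} Here the pursuer gains by turning away from the evader. We must have $\beta<\pi/4<a$, and so $\pi/4\le k\beta\le1$ and $k<\nu$. By~\eqref{eq:Delta}, $\Delta>0$ on $[\beta,\infty)$. Thus $T_0=\beta$, and Proposition~\ref{prop:P} applies.

For $T$ near $2\beta$ let $\x_T=P(a+T,T)$. Then $\Theta(T)=a+T<\alpha$. Since $r(\cdot,T)\ge0$, \eqref{eq:green} gives $W(\x_T)\le T$. At $\x_T$,
\[
\psi(a+T)=H_\theta=\sin\beta-\sin(T-\beta).
\]
So $\x_{2\beta}$ has bearing $\pi/2+\beta$ and is interior to $K$, and $\psi(a+T)<0$ for $T$ slightly above $2\beta$. By~\eqref{eq:green}, for $0\le z\le T-\beta$,
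\begin{equation}\label{eq:Gz}
\Gh(a+T-z,T;\x_T)=p(\beta+z)-(\nu T-2)(1-\cos z).
\end{equation}

We show that this is positive for $z>0$. Since $k\xi(\beta)<k\nu\beta\le\nu$, $X$ increases, and so $p'=kX-b\ge k\xi(\beta)-b$. At $T=2\beta$ the right side of~\eqref{eq:Gz} is therefore at least
\[
F(z)=k\xi(\beta)z+\cos(\beta+z)-\cos\beta-2(\nu\beta-1)(1-\cos z).
\]
The function $F$ is concave on $[0,\beta]$ and $F(0)=0$. Using $\xi(\beta)=\nu\beta-1+\cos\beta$, $k\beta\ge\pi/4>2(1-\cos\beta)$ and $\nu\beta-1\ge1$, we get
\[
F(\beta)\ge\frac\pi4(1+\cos\beta)+2\cos^2\beta+\cos\beta-3>0 .
\]
The last inequality holds because the expression increases with $\cos\beta$ and exceeds $0.04$ at $\cos\beta=1/\sqrt2$. So~\eqref{eq:Gz} divided by $z$ has a positive lower bound at $T=2\beta$. By continuity it also has one for $T$ slightly larger. Fix such a $T$.

From $\x_T$, let the pursuer play $(1,1)$ for a short time $t$. Along each decreasing angle, \eqref{eq:transport} gives $d\Gh/dt\ge-2\psi$. For $z$ near $0$ this is positive, and for the other $z$ the value~\eqref{eq:Gz} has a positive margin. Hence $\Gh(\cdot,T-t;\x(t))>0$ on $[\pi/2,\Theta(T-t)]$, whatever the evader does. At the upper end $G=\Gh$, so $L(\x(t),T-t)>0$. By compactness of the reachable set, this persists with $T-t+\varepsilon$ in place of $T-t$, for some $\varepsilon>0$. Proposition~\ref{prop:P} gives $V(\x_T)\ge T+\varepsilon>W(\x_T)$. This completes the proof of Theorem~\ref{thm:main}. \qed

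\section{Conclusion}\label{sec:concl}
For a faster evader, the escape game has a value at every state for every half-angle below $\pi$. From the half-plane onward the value is continuous, and a switch curve and, for some parameters, a sliding arc take the place of the barrier found by \citet{ruiz2026b}. For $\pi/2\le\alpha\le\alpha_*(\nu)$ one formula gives the value everywhere. For larger angles it gives the value outside a bounded set behind the pursuer, and the pursuer does strictly better at some states of that set. Finding the value on this set remains open. We have not treated wide cones with $\nu\le1$ or sensors of finite range.

\appendix
\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
\begin{lemma}[Alternative]\label{lem:alt}
Fix $\varepsilon>0$, $T_1>0$ and a bounded set $B\subset K$. For all sufficiently small $h$, all $T\le T_1$ and all $\x_0^*\in B$, one of the following holds.
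\begin{enumerate}[label=(\alph*)]
\item The evader guarantees $T$ from $\x_0^*$ with step $h$.
\item The pursuer guarantees $T-\varepsilon$ with step $h$ from every $\x_0\in K$ with $\|\x_0-\x_0^*\|\le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $T>\varepsilon$. Consider an auxiliary game from $\x_0^*$. On each step the evader announces its control for that step, and the pursuer then chooses its own. The pursuer wins if the state $\x^*$ stays in $K$ on $[0,T]$. This game has finitely many moves and perfect information, so one player has a winning strategy. If the evader has one, (a) holds. Suppose that the pursuer has one.

Take $\eta$ from Lemma~\ref{lem:exit}, reduced so that $\eta\le\min(\rho_B\cos a,M)$. Under the winning strategy, $\x^*$ is farther than $\eta$ from $\UP$ at every sampling instant up to $T-\varepsilon$. Otherwise the open-loop control of that lemma would defeat the strategy. We now let the pursuer simulate the auxiliary game while it plays the real one from $\x_0$.

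\emph{Blocks.} Divide the auxiliary time interval $[0,T-\varepsilon]$ into blocks of duration at most $\kappa=\eta/(8M)$ that start at sampling instants. Their number can be bounded independently of $h$. In the first step of a block the auxiliary evader rests. In each later step it repeats the real evader's control of the preceding step. The pursuer applies its winning answer in both games, which needs only past information.

The difference $\e=\x-\x^*$ rotates at rate $|\omega|\le1$ and is driven by $\uu-\uu^*$. Apply variation of constants and shift the integral of $\uu^*$ by one step. The unmatched interval contributes at most $\nu h$, and the change of the rotation at most $\nu h\kappa\le\nu h$. So throughout a block, $\e$ is within $2\nu h$ of a rotation of its initial value by an angle of at most $\kappa$.

\emph{Corrections.} Let $\delta_0=2\nu h$. Let $\sigma_j$ be the least multiple of $h$ that is at least $16\delta_j/\eta$, and let $\delta_{j+1}=2\delta_j+M\sigma_j$. All these numbers are $O(h)$. We may therefore assume that $\delta_j\le\eta/8$ for all $j$ and that $\sum_j\sigma_j\le1$.

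Suppose that $\x^*$ is within $\eta/4$ of $\partial K$ at the start of block $j$, say of the right ray. The pursuer then pauses the auxiliary game and plays $(-1,-1)$ in the real game for a time $\sigma_j$, before running the block. For the left ray it uses the mirror image. Otherwise it runs the block at once. By induction, $\|\e\|\le\delta_j$ before this decision, and $\|\e\|\le\delta_{j+1}$ until the end of the block.

\emph{The real state stays in $K$.} If there is no correction, $\x^*$ stays farther than $\eta/8$ from $\partial K$ during the block, so $\x\in K$.

If there is a correction, $\x^*$ starts within $\eta/4$ of a point of the right ray with $\ell\ge\rho_B+3\eta/4$. During the correction and the block, both states stay within $\eta/2$ of that point. Both therefore have $x>0$ and $\ell\ge\rho_B+\eta/4$. By~\eqref{eq:inward}, the real state stays in $K$ during the correction, and its displacement $\mathbf z$ satisfies $\n(a)\cdot\mathbf z\ge\eta\sigma_j/4$ and $\|\mathbf z\|\le M\sigma_j$. During the block,
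\[
\n(a)\cdot\e\ge\frac{\eta\sigma_j}4-\kappa M\sigma_j-\delta_j-2\nu h\ge\frac{\eta\sigma_j}8-2\delta_j\ge0 .
\]
So $d(\x)\ge d(\x^*)\ge0$, and $\x\in K$. Real time is at least auxiliary time, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $V(\x)$ be the infimum of the times that the evader guarantees from $\x$. Then $V_E,V_P\le V$. The evader can hold $-\nu\x/\rho$ on each step, which gives $\dot\rho\le1-\nu+O(h)$, until $\rho$ is below the tolerance of Lemma~\ref{lem:exit}. Hence $V\le\rho/(\nu-1)$.

Fix a bounded set $B\subset K$ and $\varepsilon>0$, and let $h$ be small. For $\x^*\in B$ and $T<V(\x^*)$, alternative (a) of Lemma~\ref{lem:alt} is impossible. So the pursuer guarantees $T-\varepsilon$ with step $h$ from every $\x\in K$ within distance $h$ of $\x^*$. At these states
\[
V(\x^*)-\varepsilon\le\min\{V_E(\x),V_P(\x)\}\le V(\x).
\]
Taking $\x=\x^*$ and letting $\varepsilon\to0$ gives $V_E=V_P=V$. Exchanging $\x$ and $\x^*$ shows that $V$ is uniformly continuous on $B$. Finally, for $T=V(\x^*)+2\varepsilon$ alternative (b) is impossible, so the evader guarantees this time with step $h$.
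\end{proof}

\end{document}
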